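# THE EXACT RATE OF ALMOST EVERYWHERE STABILITY IN SEMI-INFINITE OPTIMIZATION WITH $C^{1,\alpha}$ CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonconvex semi-infinite programs with $n$ variables, $p\le n-2$ equations, an arbitrary compact index set and a finite-dimensional parameter. The objective and the equations have Lipschitz gradients, and the inequalities have $\alpha$-Hölder gradients. We determine the supremum of the Hölder rates of stability that can be guaranteed, for almost every parameter and almost every linear perturbation of the objective, at all local minimizers satisfying the extended Mangasarian–Fromovitz constraint qualification. Neither a second-order condition nor the reduction ansatz is assumed. The supremum is an explicit function of $\alpha$ and $d=n-p-1$, and it exceeds the classical value $1/2$ if and only if $\alpha>1-2/d$.

For $\alpha=1$ the rate one is attained. In that case we also consider one-parameter families with nonempty, uniformly bounded feasible sets on which the constraint qualification holds. For almost every linear perturbation, such a family has a path of global minimizers of bounded variation.

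## 1 INTRODUCTION

This paper asks how fast the solutions of a semi-infinite program typically move when its data change. We consider the family

$$\mathrm P(t,c):\qquad f(t,x)-\langle c,x\rangle\to\min_x\qquad\text{s.t.}\qquad x\in M(t).$$

The parameter $t$ ranges over an open set $T\subset\mathbb R^m$, the vector $c\in\mathbb R^n$ is called the *tilt*, and $M(t)\subset\mathbb R^n$ is defined by

$$h_i(t,x)=0\quad(i=1,\dots,p),\qquad g(t,x,y)\ge0\quad(\forall y\in K).\tag{1.1}$$

With $\nabla$ denoting the gradient in $(t,x)$, we work under the following hypotheses.

**General Assumptions (GA).** $K$ is a nonempty compact subset of a Euclidean space, $0<\alpha\le1$, $d:=n-p-1\ge1$, and

$$f\text{ and }h\text{ have locally Lipschitz gradients,}\tag{1.2}$$

$$g\text{ and }\nabla g\text{ are continuous in }(t,x,y),\tag{1.3}$$

$$\nabla g(\cdot,\cdot,y)\text{ is locally }\alpha\text{-Hölder, uniformly in }y\in K.\tag{1.4}$$

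Klatte and Henrion [10] showed that the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) characterizes metric regularity of (1.1). Using an idea of Alt [2], they deduced that a local minimizer with EMFCQ and quadratic growth is stable with rate $1/2$ [10, Proposition 4.2]. Quadratic growth holds for almost every tilt, because convex functions are twice differentiable almost everywhere (cf. [3]). So the rate $1/2$ holds almost everywhere.

Better rates have been obtained from additional structure. Lipschitz stability follows from second-order conditions combined with further regularity [4, 8, 13], and in convex problems from a condition of Nürnberger type [5]. Generic results are known for finitely many sufficiently smooth constraints [14], for generic smooth one-parameter semi-infinite data [9], and for semialgebraic problems [3, 6]. Suggala and Netrapalli [15] bound the mean displacement of a randomly tilted minimizer over a fixed feasible set by the Lipschitz norm of the change in the objective. That estimate does not cover (1.1), since a small change of $t$ need not change $\min_yg(t,\cdot,y)$ by a function of small Lipschitz norm.

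We determine the almost everywhere rate under GA and EMFCQ alone. Put

$$\beta:=\max\Big\{0,\;\;2-d(1-\alpha),\;\;2-(2d-1)\frac{1-\alpha}{1+\alpha}\Big\},\qquad r^*:=\Big(2-\frac{\alpha\beta}{1+\alpha}\Big)^{-1}.\tag{1.5}$$

For almost every $(t,c)$, every local minimizer satisfying EMFCQ is stable with every rate $r<r^*$ (Theorems 3.1 and 4.4). For every $\alpha<1$ and all $m,p,d$, there is a family in which every rate $r>r^*$ fails for almost all $t$ and almost all small $c$ (Theorem 5.2).

Thus, for $\alpha<1$, the rate depends on the number of variables but not on the number of parameters. For example, $\alpha=1/2$ gives

| $d$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| $r^*$ | $9/13$ | $3/5$ | $6/11$ | $1/2$ |

For $\alpha\le1-2/d$, the rate of [10] cannot be improved even almost everywhere.

Section 2 reduces the question to maximum functions of $d$ variables, by the epigraph representation of [10]. Section 3 treats $\alpha=1$. There the rate one follows from the classical method of Minty [12] and Mignot [11]. The bounded variation of global minimizers (Theorem 3.3) needs a further ingredient, an $L^1$ contraction property.

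Section 4 proves the rate for $\alpha<1$. Its idea is that a minimizer can move fast only near a kink of the maximum function in the parameter direction. A fixed position meets few such kinks, as one expects from the theory of singularities of semiconvex functions [1]. A minimizer can, however, visit many positions in turn, and this is how the dimension enters. Section 5 builds an example that exploits this possibility fully. It uses digit functions in the spirit of Whitney [17]. Section 6 lists what remains open.

We now fix the terminology. A point $x\in M(t)$ satisfies *EMFCQ* if $\nabla_xh(t,x)$ has rank $p$ and some vector $\xi$ in its kernel satisfies $\langle\nabla_xg(t,x,y),\xi\rangle>0$ for all active indices $y$, that is, for all $y\in K$ with $g(t,x,y)=0$.

A local minimizer $x$ of $\mathrm P(t,c)$ is *stable with rate $r$* if there are a compact neighborhood $Q$ of $x$ and a constant $C$ with the following property. For all $t'$ near $t$, the set $M(t')\cap Q$ is nonempty, and each minimizer $x'$ of the objective of $\mathrm P(t',c)$ on this set satisfies

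$$|x'-x|\le C|t'-t|^r.$$

Then $x$ is a strict local minimizer, and $Q$ may be replaced by any smaller ball about $x$. So this is the notion used in [10].

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, "meas" for Lebesgue measure, and

$$\omega(w):=|w|^{1+\alpha}.$$

## 2 REDUCTION TO MAXIMUM FUNCTIONS

This section introduces the unconstrained model in which all estimates will be proved, and shows that its rates carry over to $\mathrm P(t,c)$.

### 2.1 Preliminaries

Let $I\subset\mathbb R^m$ be a compact cube and $B\subset\mathbb R^d$ a closed ball. A *$C^{1,\alpha}$ maximum function of $d$ variables* is a function

$$F(t,x)=\max_{y\in K}\varphi(t,x,y),\qquad(t,x)\in I\times B,$$

where $K$ is compact and $\varphi$ satisfies (1.3) and (1.4). After dividing $F$ and $c$ by a constant, we always assume that $|\nabla\varphi|\le1$ and that $\nabla\varphi$ has Hölder constant at most $1$. Put

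$$v(t,c):=\min_{x\in B}\,[F(t,x)-\langle c,x\rangle],$$

$$\Psi_\varepsilon(t,c):=\{x\in B\mid F(t,x)-\langle c,x\rangle\le v(t,c)+\varepsilon\},\qquad\Psi:=\Psi_0.$$

We say that $F$ *has rate $r$* if, for almost every $(t,c)\in I\times\mathbb R^d$, the set $\Psi(t,c)$ is a singleton $\{x\}$ and

$$\sup\{|x'-x|\mid x'\in\Psi(t',c)\}=O(|t'-t|^r)\qquad(t'\to t).$$

Adding the defining inequalities of two approximate minimizers gives

$$\langle c'-c,x'-x\rangle\ge-\varepsilon-\varepsilon'\qquad\text{for }x\in\Psi_\varepsilon(t,c),\ x'\in\Psi_{\varepsilon'}(t,c').\tag{2.1}$$

Let $\Gamma$ be the closed set of all $(\tau,\xi,a,q)\in I\times B\times\mathbb R^m\times\mathbb R^d$ with $|a|\le1$ and

$$F(t,x)\ge F(\tau,\xi)+\langle a,t-\tau\rangle+\langle q,x-\xi\rangle-\omega(t-\tau)-\omega(x-\xi)\quad\text{on }I\times B.\tag{2.2}$$

If $\Delta$ denotes the difference between two elements of $\Gamma$, then

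$$\langle\Delta a,\Delta\tau\rangle+\langle\Delta q,\Delta\xi\rangle\ge-2\omega(\Delta\tau)-2\omega(\Delta\xi).\tag{2.3}$$

**Lemma 2.1** *If $\pi$ is a $C^1$ function and $\xi$ minimizes $F(\tau,\cdot)+\pi$ on $B$, then $(\tau,\xi,a,-\nabla\pi(\xi))\in\Gamma$ for some $a$.* ◇

**Proof.** By Taylor's formula, (2.2) holds for every $(a,q)$ in the compact convex hull of the gradients $\nabla\varphi(\tau,\xi,y)$ with $y$ maximizing. By Danskin's formula and the minimax theorem, one such pair satisfies $\langle q+\nabla\pi(\xi),x-\xi\rangle\ge0$ for all $x\in B$. □

**Lemma 2.2** *For almost every $(t,c)$ there is $\kappa\ge1$ with*

$$\operatorname{diam}\Psi_\varepsilon(t,c)\le\kappa\sqrt\varepsilon\qquad(\forall\varepsilon\ge0).\tag{2.4}$$

*In particular, $F$ has rate $1/2$.* ◇

**Proof.** The function $u=-v(t,\cdot)$ is convex and Lipschitz. Hence, for almost every $c$, there is $C$ such that

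$$u(c+\sigma e_i)+u(c-\sigma e_i)-2u(c)\le C\sigma^2\qquad(\forall\sigma>0,\ \forall i).$$

Points $x,x'\in\Psi_\varepsilon(t,c)$ are $\varepsilon$-subgradients of $u$ at $c$, so $\sigma(x_i-x_i')\le C\sigma^2+2\varepsilon$. Optimizing over $\sigma$ gives (2.4). The last assertion follows from $\Psi(t',c)\subset\Psi_{2|t'-t|}(t,c)$. □

**Lemma 2.3** *A $C^{1,1}$ maximum function of any number of variables has rate $1$.* ◇

**Proof.** For $(\tau,\xi,a,q)\in\Gamma$ put $\zeta=(a,q)+3(\tau,\xi)$. By (2.3), $|\Delta(\tau,\xi)|\le|\Delta\zeta|$. So $\zeta\mapsto(\tau,q)$ is well defined and extends to a Lipschitz map $\pi$ of $\mathbb R^{m+d}$ into itself.

By Rademacher's theorem and the area formula [7], almost every $(t,c)$ has the property that $\pi$ has an invertible derivative at every point of $\pi^{-1}(t,c)$. Fix such a pair with $\Psi(t,c)=\{x\}$, and let $t^k\to t$ and $x^k\in\Psi(t^k,c)$. Then $x^k\to x$, and Lemma 2.1 gives elements $(t^k,x^k,a^k,c)\in\Gamma$. Along a subsequence they converge in $\Gamma$, so $\zeta^k\to\zeta\in\pi^{-1}(t,c)$. Along this subsequence,

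$$|x^k-x|\le|\zeta^k-\zeta|=O(|\pi(\zeta^k)-\pi(\zeta)|)=O(|t^k-t|).$$

Hence $|x^k-x|/|t^k-t|$ cannot tend to infinity. □

### 2.2 Epigraph Representation

**Proposition 2.4** *Suppose GA, let $0<r\le1$, and assume that every $C^{1,\alpha}$ maximum function of $d=n-p-1$ variables has rate $r$. Then, for almost every $(t,c)$, every local minimizer of $\mathrm P(t,c)$ satisfying EMFCQ is stable with rate $r$.* ◇

**Proof.** Writing out the quantifiers shows that the triples $(t,c,x)$ violating the assertion form a Suslin set. Its projections are therefore measurable, and Fubini's theorem may be used. By the Lindelöf property we may argue locally. Note also that an unconstrained local minimizer is a global minimizer on one of the countably many balls with rational data that contain it in their interior.

*Elimination of the equations.* Near a point satisfying EMFCQ, the equations express $p$ coordinates as $C^{1,1}$ functions of $t$ and the other coordinates. Fix the corresponding $p$ components of $c$ and substitute. This gives, locally, a tilted problem without equations that satisfies (1.2)–(1.4). EMFCQ, local minimality and stability with rate $r$ are preserved in both directions. So we may assume $p=0$ and $n=d+1$.

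*Points without active indices.* Near such a point the problem is unconstrained, and Lemma 2.3 applies to $f$.

*Points with active indices.* Let $x^0\in M(t^0)$ be such a point, satisfying EMFCQ. Rotate the coordinates so that $e_n$ is an EMFCQ vector, and write $x=(\hat x,x_n)$.

Let $K^*$ be a sufficiently small compact neighborhood in $K$ of the active set. Near $(t^0,x^0)$, the derivative $\partial g/\partial x_n$ has a positive lower bound for $y\in K^*$, and the remaining constraints are inactive. As in [10, Lemma 3.2], solving $g=0$ for $x_n$ yields the local description

$$x\in M(t)\iff x_n\ge\phi^*(t,\hat x):=\max_{y\in K^*}\phi(t,\hat x,y).$$

The formula for the gradient of an implicit function shows that $\phi$ inherits (1.3) and (1.4).

In particular, for fixed $t$, the points with EMFCQ and an active index lie on countably many Lipschitz graphs. Their image under the locally Lipschitz map $\nabla_xf(t,\cdot)$ is a null set. We may therefore assume that $x^0$ is a local minimizer of $\mathrm P(t^0,c^0)$ with $\nabla_xf(t^0,x^0)\ne c^0$.

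By the Karush–Kuhn–Tucker conditions, $\nabla_xf(t^0,x^0)-c^0$ is then a nontrivial nonnegative combination of active gradients. Its last component is thus positive, and the objective is strictly increasing in $x_n$ near $(t^0,c^0,x^0)$. Shrinking $K^*$ and the neighborhoods, we find that the problem is locally equivalent to setting $x_n=\phi^*(t,\hat x)$ and minimizing

$$\max_{y\in K^*}\big[f(t,\hat x,\phi(t,\hat x,y))-c_n\phi(t,\hat x,y)\big]-\langle\hat c,\hat x\rangle.$$

For fixed $c_n$, the first term is a $C^{1,\alpha}$ maximum function of $d$ variables. Since $\phi^*$ is Lipschitz, the assertion follows. □

## 3 CONSTRAINTS WITH LIPSCHITZ GRADIENTS

Throughout this section $\alpha=1$, so that $r^*=1$. Lemma 2.3 and Proposition 2.4 give the following result at once.

**Theorem 3.1** *Suppose GA with $\alpha=1$. For almost every $(t,c)$, every local minimizer of $\mathrm P(t,c)$ satisfying EMFCQ is stable with rate $1$.* ◇

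This says nothing about the exceptional parameters, at which a global minimizer may jump. To bound the entire motion, including the jumps, we compare the problem with a convexified one.

**Lemma 3.2** *Let $W_0,W_1$ be convex $C^1$ functions on $\mathbb R^n$ whose gradients lie in a closed ball $B$. Put $u_j(c)=\max_z[W_j(z)-\frac18|z-c|^2]$. Then, for every bounded open set $D$,*

$$\int_D|\nabla u_1-\nabla u_0|\,dc\le\int_{D+4B}|\nabla W_1-\nabla W_0|\,dz.\qquad◇$$

**Proof.** Put $\psi=W_1-W_0$, $W_\theta=W_0+\theta\psi$ and

$$u_\theta(c)=\max_w\big[W_\theta(c+w)-\tfrac18|w|^2\big],\qquad0\le\theta\le1.$$

This function is convex in $c$ and convex in $\theta$. A maximizer $w$ satisfies $w/4=\nabla W_\theta(c+w)\in\partial u_\theta(c)$, and $\psi(c+w)$ is a subgradient with respect to $\theta$. By Fubini's theorem, therefore,

$$u_1(c)-u_0(c)=\int_0^1\psi\big(c+4\nabla u_\theta(c)\big)\,d\theta\qquad\text{for almost every }c.\tag{3.1}$$

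Let $\tilde u_\theta$ be a mollification of $u_\theta$ in $c$, and put $z(c)=c+4\nabla\tilde u_\theta(c)$. The Jacobian of $z$ is symmetric with all eigenvalues at least $1$. Hence its norm does not exceed its determinant, and $z$ maps $D$ injectively into $D+4B$. Changing variables gives

$$\int_D|\nabla(\psi\circ z)|\,dc\le\int_{D+4B}|\nabla\psi|\,dz.$$

Integrate over $\theta$ and let the mollification radius tend to zero. The assertion follows from (3.1) and the lower semicontinuity of total variation under $L^1$ convergence. □

**Theorem 3.3** *Suppose GA with $\alpha=1$, $m=1$ and $[0,1]\subset T$. Assume that the sets $M(t)$, $t\in[0,1]$, are nonempty and uniformly bounded, and that EMFCQ holds at all their points.*

*Then, for almost every $c$, there is a function $x_c:[0,1]\to\mathbb R^n$ of bounded variation such that $x_c(t)$ is a global minimizer of $\mathrm P(t,c)$ for every $t$, and the only one for almost every $t$. The variation of $x_c$ is locally integrable in $c$.* ◇

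**Proof.** Let $B$ be a closed ball containing all $M(t)$, and let $D$ be an open ball of tilts. Put

$$\varrho(t,x)=\max\Big\{0,\ \max_i|h_i(t,x)|,\ \max_{y\in K}(-g(t,x,y))\Big\}.$$

By [10, Theorem 3.3], EMFCQ gives $\operatorname{dist}(x,M(t))\le C\varrho(t,x)$ near each feasible pair. By compactness, such a bound holds on $[0,1]\times B$. For large $L$ and all $c\in D$, the global minimizers of $\mathrm P(t,c)$ are therefore exactly the minimizers of $F(t,\cdot)-\langle c,\cdot\rangle$ on $B$, where $F=f+L\varrho$. This $F$ is a $C^{1,1}$ maximum function of $n$ variables, and we normalize it as in Section 2.1.

Define the convex functions

$$W_t(z)=\max_{x\in B}\big[\langle z,x\rangle-F(t,x)-2|x|^2\big].$$

If $X$ is a maximizer, then $(t,X,a,z-4X)\in\Gamma$ for some $a$. For fixed $z$, inequality (2.3) gives

$$2|\Delta X|^2\le\Delta t\,(\Delta a+2\Delta t).$$

So the maximizer is unique and equals $\nabla W_t(z)$. For every partition $(t_k)$ of $[0,1]$, the Cauchy–Schwarz inequality and $|a|\le1$ now yield

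$$\sum_k|\nabla W_{t_{k+1}}(z)-\nabla W_{t_k}(z)|\le\sqrt2.$$

Interchanging two maxima, as in Toland's duality [16], shows that

$$u_t(c):=-v(t,c)=\max_z\big[W_t(z)-\tfrac18|z-c|^2\big].$$

Lemma 3.2 therefore gives

$$\int_D\sum_k|\nabla u_{t_{k+1}}(c)-\nabla u_{t_k}(c)|\,dc\le\sqrt2\,\operatorname{meas}(D+4B).$$

Wherever $u_t$ is differentiable, $\Psi(t,c)=\{\nabla u_t(c)\}$. For almost every $c$ we can thus put $x_c(t)=\nabla u_t(c)$ at all dyadic rationals $t$. By monotone convergence, the variation of this function is integrable over $D$. Extend $x_c$ to the other $t$ by right limits. The variation is unchanged, and $x_c(t)\in\Psi(t,c)$ because $\Psi$ is closed. Uniqueness for almost every $t$ follows from Lemma 2.2. □

## 4 CONSTRAINTS WITH HÖLDER GRADIENTS

In this section $0<\alpha<1$, and $F$ is a $C^{1,\alpha}$ maximum function of $d$ variables. We fix a compact cube $I_0\subset\operatorname{int}I$ and a ball $D\subset\mathbb R^d$ of tilts. Constants denoted by $C$ may depend on $m,d,\alpha,I,I_0,B,D$.

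### 4.1 Fast Motion Requires a Kink

Let $s,\theta>0$. We call $(t,x,c)$ an *$(s,\theta)$-kink* if there are two elements $(\tau_k,\xi_k,a_k,q_k)\in\Gamma$, $k=1,2$, such that

$$|\tau_k-t|\le s^{1+\alpha}/\theta,\qquad|\xi_k-x|\le2s,\qquad|q_k-c|\le3s^\alpha,\qquad|a_1-a_2|\ge\theta.$$

Let $c\in D$ and $A\ge1$. Denote by $\hat v$ the least concave majorant on $I$ of

$$\tilde v(\tau):=v(\tau,c)-2A|\tau|^2.$$

For small $\delta>0$, we call $(t,c)\in I_0\times D$ *flat*, with respect to $(A,\delta,\varepsilon)$, if

$$2\hat v(t)-\hat v(t+w)-\hat v(t-w)\le\varepsilon/16\qquad(|w|\le2\delta).\tag{4.1}$$

The left side of (4.1) is convex in $w$, so it is bounded by its largest value at the points $w=\pm2\sqrt m\,\delta e_i$. Since $\hat v$ is concave and $|\hat v|\le CA$, it is $CA$-Lipschitz near $I_0$. Integrating the second differences along coordinate lines and using Markov's inequality, we obtain

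$$\operatorname{meas}\{(t,c)\in I_0\times D\text{ not flat}\}\le CA\delta^2/\varepsilon.\tag{4.2}$$

**Lemma 4.1** *Assume that $A\delta^2\le\varepsilon$, that $\omega(w)\le A|w|^2+\varepsilon/16$ for all $w$, and that $(t,c)$ is flat. Then at least one of the following holds.*

*(a) Every $x'\in\Psi(t',c)$ with $|t'-t|\le\delta$ lies within distance $\varepsilon^{1/(1+\alpha)}$ of $\Psi_{\varepsilon/2}(t,c)$.*

*(b) There are $E\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $E\le64/A$, and $x\in\Psi_E(t,c)$, such that $(t,x,c)$ is an $(s,\frac14\sqrt{AE})$-kink for every $s\ge E^{1/(1+\alpha)}$.* ◇

**Proof.** *Transport of a minimizer.* Let $|t'-t|\le\delta$ and $x'\in\Psi(t',c)$. By Lemma 2.1 there is $a'$ with $(t',x',a',c)\in\Gamma$. For $\tau\in I$, let $\xi$ minimize

$$F(\tau,x)-\langle c,x\rangle+\frac3{1+\alpha}\,\omega(x-x')$$

over $x\in B$. Lemma 2.1 gives $(\tau,\xi,a,q)\in\Gamma$ with

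$$|q-c|=3|\xi-x'|^\alpha,\qquad\langle q-c,\xi-x'\rangle=-3\omega(\xi-x').$$

We call any pair of elements of $\Gamma$ obtained in this way a *link*. Inequality (2.2), evaluated at $(t',x')$, and inequality (2.3) give

$$F(\tau,\xi)-\langle c,\xi\rangle+2\omega(\xi-x')\le v(t',c)+\langle a,\tau-t'\rangle+\omega(\tau-t'),\tag{4.3}$$

$$\omega(\xi-x')\le\langle a-a',\tau-t'\rangle+2\omega(\tau-t').\tag{4.4}$$

Let $J\le2$ be the supremum of $|a-a'|$ over all links with $|a-a'|\ge A|\tau-t'|$, and put $\eta=\varepsilon/16+J^2/A$. Every link satisfies

$$|a-a'|\,|\tau-t'|\le A|\tau-t'|^2+J^2/A.$$

Hence (4.3) implies

$$F(\tau,\xi)-\langle c,\xi\rangle+2\omega(\xi-x')\le\ell(\tau)+2A|\tau|^2,\tag{4.5}$$

where

$$\ell(\tau):=v(t',c)+\langle a',\tau-t'\rangle+2A|\tau-t'|^2-2A|\tau|^2+\eta.$$

*Use of flatness.* The function $\ell$ is affine, it majorizes $\tilde v$ by (4.5), and $\ell(t')=\tilde v(t')+\eta$. The special case $t'=t$ shows that $\hat v(t)\le\tilde v(t)+\eta$.

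For general $t'=t+w$, the function $\chi=\ell-\hat v$ is convex and nonnegative, with $\chi(t+w)\le\eta$. Convexity gives $\chi(t-2w)\ge3\chi(t)-2\eta$. So, by (4.1),

$$\eta\ge\chi(t+2w)+\chi(t-2w)-2\chi(t)\ge\chi(t)-2\eta.$$

It follows that $\ell(t)\le\tilde v(t)+4\eta$. Taking $\tau=t$ in (4.5), we conclude that for each such $x'$ there is

$$x\in\Psi_{4\eta}(t,c)\quad\text{with}\quad\omega(x-x')\le2\eta.\tag{4.6}$$

*The alternative.* If $J^2/A\le\varepsilon/16$, then (4.6) gives (a). Otherwise choose $E\in\{\varepsilon,2\varepsilon,\dots\}$ with $E/16<J^2/A\le E/8$. Then $E\le64/A$ and $4\eta\le E$. There is a link with

$$|a-a'|\ge\theta:=\tfrac14\sqrt{AE},\qquad|a-a'|\ge A|\tau-t'|.$$

Both $|t'-t|$ and $|\tau-t'|$ are at most $\sqrt{E/A}=E/(4\theta)$. By (4.4), $\omega(\xi-x')\le3\eta\le E$. With $x$ from (4.6), the two elements of this link prove (b). □

### 4.2 Two Measure Estimates

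We sort the pairs $(x,c)$ into cells of the form

$$|c+s^{\alpha-1}x-z|\le s^\alpha,\qquad z\in\mathbb R^d.\tag{4.7}$$

The first lemma shows that a cell contains kinks for only few parameters. The second shows that, at a given parameter, a cell serves only few tilts.

**Lemma 4.2** *For fixed $z$, $s$ and $\theta$, the set of $t\in I_0$ for which some $(s,\theta)$-kink $(t,x,c)$ satisfies (4.7) has measure at most $Cs^{1+\alpha}\theta^{-(1+\alpha)/\alpha}$.* ◇

**Proof.** We may assume $\theta\le2$, since otherwise there are no kinks. Put $L=s^{\alpha-1}$ and

$$V(\tau)=\min_{x\in B}\big[F(\tau,x)+\tfrac L2|x|^2-\langle z,x\rangle\big].$$

Suppose that $(\tau,\xi,a,q)\in\Gamma$ and $|q+L\xi-z|\le6s^\alpha$. Writing $|x-\xi|=\sigma s$, we have

$$\langle q+L\xi-z,x-\xi\rangle+\tfrac L2|x-\xi|^2-\omega(x-\xi)\ge s^{1+\alpha}\big(\tfrac12\sigma^2-6\sigma-\sigma^{1+\alpha}\big)\ge-C_1s^{1+\alpha}.$$

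So (2.2) yields

$$V(\tau')\ge V(\tau)+\langle a,\tau'-\tau\rangle-\omega(\tau'-\tau)-C_1s^{1+\alpha}\qquad(\forall\tau'\in I).\tag{4.8}$$

Call $a$ a *slope at $\tau$* if $|a|\le1$ and (4.8) holds. By Lemma 2.1 there is a slope at every point. For a kink satisfying (4.7), $a_k$ is a slope at $\tau_k$.

Put $\gamma=1/(64\sqrt m)$ and $R=C_2s^{1+\alpha}/\theta$, where $C_2\ge\max\{2\sqrt m,\,2C_1/\gamma\}$. The asserted bound is a constant multiple of $R\theta^{-1/\alpha}$, so it is trivial unless this number is small. We may thus assume that the $R$-neighborhood of $I_0$ lies in $I$ and that

$$\omega(2R)+C_1s^{1+\alpha}\le\eta:=\gamma\theta R.$$

*A kink forces a large second difference.* Let $t$ belong to the set in question, and put

$$H=\max_i\,[V(t+Re_i)+V(t-Re_i)-2V(t)].$$

Let $a_0$ be a slope at $t$, and set $V_0(\tau)=V(\tau)-V(t)-\langle a_0,\tau-t\rangle$.

On $\Pi=\operatorname{conv}\{t\pm Re_i\}$ we have $V_0\ge-\eta$. Hence $V_0\le H+\eta$ at the vertices of $\Pi$. Averaging (4.8) over the vertices gives $V_0\le H+2\eta$ on all of $\Pi$.

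The set $\Pi$ contains the ball of radius $R/(2\sqrt m)$ about $\tau_k$. So (4.8) at $\tau_k$ gives

$$|a_k-a_0|\,\frac R{2\sqrt m}\le H+4\eta\qquad(k=1,2).$$

Since $|a_1-a_2|\ge\theta$, it follows that $H\ge8\eta$.

*Counting on a line.* On a line in direction $e_i$, take points $t_1<\dots<t_N$ of $I_0$, at least $3R$ apart, at which the second difference in this direction is at least $8\eta$. Let $a_k^\pm$ be the $i$-th component of a slope at $t_k\pm Re_i$. By (4.8),

$$a_k^+-a_k^-\ge6\gamma\theta,\qquad a_{k+1}^--a_k^+\ge-2|t_{k+1}-t_k|^\alpha-2\gamma\theta.$$

Summing and using Hölder's inequality gives $4\gamma\theta N\le2+CN^{1-\alpha}$. Hence $N\le C\theta^{-1/\alpha}$. So on each such line the points with a large second difference have measure at most $CR\theta^{-1/\alpha}$. Fubini's theorem completes the proof. □

**Lemma 4.3** *Fix $t$ and $z$, and let $0<\varepsilon\le E\le s^{1+\alpha}$ and $\lambda>0$. Let $Z$ be the set of tilts $c$ for which some $x\in\Psi_E(t,c)$ satisfies (4.7). Then $\operatorname{meas}Z\le Cs^{\alpha d}$, and*

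$$\operatorname{meas}\{c\in Z\mid\operatorname{diam}\Psi_\varepsilon(t,c)>\lambda\}\le Cs^{\alpha(d-1)}\,\frac\varepsilon\lambda\Big(\frac s\lambda+\sqrt{E/\varepsilon}\Big).\qquad◇$$

**Proof.** Put $L=s^{\alpha-1}$. For two pairs $(x,c)$ as in the definition of $Z$, inequality (2.1) gives

$$4s^{2\alpha}\ge|\Delta c+L\Delta x|^2\ge|\Delta c|^2+L^2|\Delta x|^2-4LE.$$

Since $LE\le s^{2\alpha}$, we obtain $|\Delta c|\le3s^\alpha$ and $|\Delta x|\le3s$. This proves the first estimate.

If $\operatorname{diam}\Psi_\varepsilon(t,c)>\lambda$, then $\Psi_\varepsilon(t,c)$ has width at least $\lambda'=\lambda/\sqrt d$ in some coordinate $i$. On a line in direction $e_i$, take points $c^1<\dots<c^N$ of $Z$ with this property, at least $\rho=4\varepsilon/\lambda'$ apart. Let $y_k$ be the least $i$-th coordinate on $\Psi_\varepsilon(t,c^k)$. By (2.1),

$$y_{k+1}\ge y_k+\lambda'-2\varepsilon/\rho=y_k+\lambda'/2.$$

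Suppose $N\ge6$ and put $l=\lfloor N/3\rfloor$. Let $x^1$ and $x^N$ be points associated with $c^1$ and $c^N$ by the definition of $Z$. Again by (2.1),

$$x_i^1\le y_{1+l}+\frac{2E}{l\rho},\qquad x_i^N\ge y_{N-l}-\frac{2E}{l\rho}.$$

Therefore $(N-2l-1)\lambda'/2\le3s+4E/(l\rho)$, which gives

$$N\le C\big(s/\lambda+\sqrt{E/\varepsilon}\big).$$

This also holds for $N<6$, because $E\ge\varepsilon$. For a maximal choice of the points $c^k$, the set under consideration meets the line in measure at most $2\rho N$. Now use Fubini's theorem and $\operatorname{diam}Z\le3s^\alpha$. □

### 4.3 The Rate

**Theorem 4.4** *Suppose GA with $0<\alpha<1$, and let $r^*$ be given by (1.5). For almost every $(t,c)\in T\times\mathbb R^n$, every local minimizer of $\mathrm P(t,c)$ satisfying EMFCQ is stable with rate $1/2$ and with every rate $r<r^*$.* ◇

**Proof.** By Proposition 2.4 and Lemma 2.2, it suffices to assume $\beta>0$ and to show that $F$ has rate $r$ for a fixed $r<r^*$. Fix $\kappa\ge1$ and consider the pairs $(t,c)\in I_0\times D$ satisfying (2.4). For a large integer $j$ put

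$$\lambda=2^{-j},\qquad\delta=\lambda^{1/r}.$$

Call such a pair *$j$-exceptional* if some $x'\in\Psi(t',c)$ with $|t'-t|\le\delta$ has distance greater than $(\kappa+2)\lambda$ from the point $\Psi(t,c)$. By the Borel–Cantelli lemma, it is enough to show that the measures of the $j$-exceptional sets are summable.

*Choice of scales.* Assign to $(t,c)$ the least $\varepsilon\in\{\lambda^2,2\lambda^2,4\lambda^2,\dots\}$ such that

$$\varepsilon\ge\lambda^{1+\alpha}\qquad\text{or}\qquad\operatorname{diam}\Psi_\varepsilon(t,c)>\lambda.\tag{4.9}$$

There are $O(j)$ possible values. By minimality, or by (2.4) if $\varepsilon=\lambda^2$,

$$\varepsilon\le2\lambda^{1+\alpha},\qquad\operatorname{diam}\Psi_{\varepsilon/2}(t,c)\le\kappa\lambda.\tag{4.10}$$

Put $A=\varepsilon/(j^3\delta^2)$. Since $1/r>1/r^*\ge2/(1+\alpha)$, for large $j$ we have

$$A\ge64,\qquad A^{-(1+\alpha)/(1-\alpha)}\le\lambda^2/16.$$

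The inequality $\omega(w)\le A|w|^2+A^{-(1+\alpha)/(1-\alpha)}$ holds for all $w$. So Lemma 4.1 applies to every flat pair.

By (4.2), the pairs that are not flat have total measure $O(j\cdot j^{-3})$, which is summable. For a flat $j$-exceptional pair, (4.10) excludes alternative (a). Thus (b) holds with some $E\in[\varepsilon,1]$. There are $O(j^2)$ possibilities for $(\varepsilon,E)$. We fix one and put $\theta=\frac14\sqrt{AE}$.

Choose $s=E^{1/2}$ if $\beta$ equals the second entry in (1.5), and $s=E^{1/(1+\alpha)}$ otherwise. In both cases

$$E^{1/(1+\alpha)}\le s\le\sqrt E\le1,\qquad s^{1-d(1-\alpha)}\sqrt E=E^{\beta/2}.\tag{4.11}$$

*The count.* The set $B\times D$ is covered by at most $Cs^{-d}$ cells (4.7). For each cell, Lemma 4.2 bounds the measure of the possible parameters $t$. For each cell and each $t$, we claim that the possible tilts have measure at most

$$Cs^{\alpha(d-1)}\,\varepsilon\sqrt E/\lambda^2.$$

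In the second case of (4.9), this follows from the second estimate of Lemma 4.3, because $s\le\sqrt E$ and $\varepsilon\ge\lambda^2$. In the first case it follows from the first estimate, because

$$s^\alpha\le E^{\alpha/2}\le\lambda^{\alpha-1}\sqrt E\le\varepsilon\sqrt E/\lambda^2.$$

Put $\nu=(1+\alpha)/(2\alpha)\ge1$. Multiplying the three bounds and using (4.11), we see that the pairs belonging to $(\varepsilon,E)$ have measure at most

$$C\theta^{-2\nu}E^{\beta/2}\varepsilon\lambda^{-2}\le Cj^{3\nu}\delta^{2\nu}\varepsilon^{1-\nu}E^{\beta/2-\nu}\lambda^{-2}.$$

The exponents of $\varepsilon$ and $E$ are nonpositive, and both numbers are at least $\lambda^2$. So the last expression is at most

$$Cj^{3\nu}\delta^{2\nu}\lambda^{\beta-4\nu}=Cj^{3\nu}\lambda^{2\nu(1/r-1/r^*)}.$$

This decays geometrically in $j$, and it remains summable after multiplication by $O(j^2)$. □

## 5 SHARPNESS OF THE RATE

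We construct a function whose minimizers must reproduce the digits of the parameter. The digits are stored in the $d$ coordinates at different spatial scales. A change in the last stored digit then forces a comparatively large displacement in the coordinate $x_d$.

### 5.1 The Basic Perturbation

**Proposition 5.1** *Let $0<\alpha<1$, $r>r^*$ and $\eta>0$. Let $G$ be a $C^2$ function on $\mathbb R\times\mathbb R^d$ with $\|\nabla_{xx}^2G\|\le\Lambda$, where $\Lambda\ge1$. Then there are a function $\Theta$, a number $\delta\in(0,\eta)$ and a compact set $\mathcal A\subset[0,1]$ of measure at least $1-\eta$ with the following properties.*

*(a) $|\Theta|\le\eta$, $\Theta$ is $\eta$-Lipschitz, and for each $w=(t,x)$ there is $\zeta$ with*

$$\Theta(w')\ge\Theta(w)+\langle\zeta,w'-w\rangle-\eta\,\omega(w'-w)\qquad(\forall w').$$

*(b) Let $t\in\mathcal A$ and $c\in\mathbb R^d$. If $x$ and $x'$ are global minimizers of $G+\Theta-\langle c,\cdot\rangle$ at the parameters $t$ and $t+\delta$, then $|x-x'|\ge\delta^r$.* ◇

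**Proof.** *Step 1: Distribution of the digits.* For a large integer $N$ put

$$k_0=\lceil\beta N\rceil+9d,\qquad S=2N-2-k_0,\qquad\gamma=S+\frac{k_0-1}{1+\alpha}.$$

We have $\beta<2$ and $\gamma=N/r^*+O(1)$. So we can fix $N$ with $S\ge1$ and $r\gamma>N$.

We assign to each step $k=1,\dots,S$ a coordinate $i(k)\in\{1,\dots,d\}$. Let $j(k)$ be the number of steps $l\le k$ with $i(l)=i(k)$. Writing $u=k_0+k$ and $\alpha'=(1-\alpha)/(1+\alpha)$, we require

$$j(k)\le\alpha'u-8\quad\text{if }i(k)<d,\qquad j(k)\le\frac u{1+\alpha}-N-2\quad\text{if }i(k)=d.\tag{5.1}$$

The coordinates can be chosen successively. Indeed, if none were admissible at step $k$, counting the earlier steps would give

$$k-1\ge(d-1)(\alpha'u-9)+\Big(\frac u{1+\alpha}-N\Big)_+-3,$$

and hence

$$k_0-9d<u-(d-1)\alpha'u-\Big(\frac u{1+\alpha}-N\Big)_+.$$

The right side is piecewise linear in $u\in[0,2N]$. Its values at $0$, at the breakpoint $(1+\alpha)N$ and at $2N$ are $N$ times the three entries in (1.5). It is therefore at most $\beta N$, contradicting the choice of $k_0$.

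Fix a power of two $C_0>1000\Lambda$, and let $b$ be a large power of two. From now on, constants are independent of $b$. Put

$$\mu=b/C_0,\qquad\lambda=b^{-N},\qquad E_k=b^{-k_0-k},\qquad s_k=b^{-a_k},\qquad\ell_k=\mu s_k,$$

where

$$a_k=\lceil(k_0+k+j(k)+3)/2\rceil\quad\text{if }i(k)<d,\qquad a_k=N+j(k)\quad\text{if }i(k)=d.$$

From (5.1) and $k_0+k\le2N-2$ we obtain

$$b^{j(k)+3}s_k^2\le E_k\le b^{-2}s_k^{1+\alpha},\qquad b^2\lambda^2\le E_k.\tag{5.2}$$

The exponents $a_k$ increase strictly along each coordinate. Consequently:

(D) If $l<k$ and $i(l)=i(k)$, then $s_l/C_0$ is an integer multiple of $\ell_k$. If $i(k)=d$, then so is $\lambda/C_0$.

*Step 2: Definition of $\Theta$.* We use three functions of one variable.

- $\chi$ is smooth, even, $1$-periodic and nondecreasing on $[0,\frac12]$. It equals $0$ on $[0,\frac14]$ and $1$ on $[\frac13,\frac12]$.
- The digit function $\mathsf d$ is smooth and $\mu$-periodic, with values in $[0,\mu-1]$ and first two derivatives $O(\mu)$. It equals $l$ on $[l-\frac13,l+\frac13]$ for $l=0,\dots,\mu-1$.
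- $\varrho$ is $1$-periodic, with $\varrho(y)=\max\{0,(y-\mu^{-S})(1-y)\}$ on $[0,1]$.

The function $\varrho$ is $1$-Lipschitz and $\varrho(y)+y^2$ is convex. Therefore

$$\varrho(y')\ge\varrho(y)+\varrho'_+(y)(y'-y)-2|y'-y|^{1+\alpha}.\tag{5.3}$$

Moreover, $\varrho$ vanishes on $[0,\mu^{-S}]+\mathbb Z$ and is at least one quarter of the distance to this set.

Put $\tau_0=b^{-(k_0-1)/(1+\alpha)}$ and define

$$B_k(y)=b^{j(k)}s_k^2\sin^2(\pi y/s_k)+E_k\,\chi(y/s_k),$$

$$\phi(x)=\sum_{k=1}^S\mu^{-k}\,\mathsf d(x_{i(k)}/s_k),\qquad\Xi(t,x)=b^{-k_0}\varrho\big(t/\tau_0-\phi(x)\big),$$

$$\Omega(x)=10\Lambda\lambda^2\cos(\pi x_{i(S)}/s_S)\cos(2\pi x_d/\lambda),$$

$$\Theta(t,x)=\sum_{k=1}^SB_k(x_{i(k)})+\Xi(t,x)+\Omega(x).$$

By (5.2), the $C^{1,\alpha}$ norms of $B_k$ and $\Omega$ tend to zero as $b\to\infty$.

Next let $Y=t/\tau_0-\phi(x)$. The Lipschitz constant of $Y$, its $(1+\alpha)$-th power, and the $\alpha$-Hölder constant of $\nabla Y$ are all

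$$O\Big(\tau_0^{-1-\alpha}+\sum_k\mu^{1-k}s_k^{-1-\alpha}\Big)=O(b^{k_0-1}).$$

With (5.3), this shows that $\Xi$ has the properties in (a) with constant $O(1/b)$. So (a) holds for large $b$.

*Step 3: Minimizers reproduce the digits.* Let $t_1,t_2,\dots$ be the digits, in base $\mu$, of the fractional part of $t/\tau_0$. Call $t$ *good* if none of $t_1,\dots,t_{S+1}$ equals $0$ or $\mu-1$.

Fix a good $t$, a tilt $c$, and a global minimizer $x$ of

$$\Phi=(G+\Theta)(t,\cdot)-\langle c,\cdot\rangle.$$

We prove by induction on $k$ that, for large $b$,

$$\operatorname{dist}\big(x_{i(k)}/s_k,\ t_k+\mu\mathbb Z\big)\le\begin{cases}1/8&\text{if a later step uses the coordinate }i(k),\\1/3&\text{otherwise.}\end{cases}\tag{5.4}$$

Put $\sigma=\cos(\pi x_{i(S)}/s_S)$, which is a fixed number, and

$$\Phi_k(y)=G(t,y)-\langle c,y\rangle+10\Lambda\lambda^2\sigma\cos(2\pi y_d/\lambda)+\sum_{l<k}B_l(y_{i(l)}).$$

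Assume (5.4) for the steps before $k$. Call a step $l\ge k$ *leading* if it is the first step from $k$ on that uses its coordinate. Let $U$ be the box of all $y$ with $|y_{i(l)}-x_{i(l)}|\le\ell_l$ for the leading steps $l$, and with $y_i=x_i$ in the remaining coordinates.

By (D) and the induction hypothesis, the digit terms and the $\chi$-terms of the steps before $k$ are constant on $U$. For a leading step $l$ with $i=i(l)$, we therefore have on $U$

$$|\partial_i^2\Phi_k|\le\Lambda+40\pi^2\Lambda+2\pi^2\sum_{1\le j<j(l)}b^j\le500\Lambda b^{j(l)-1}.$$

The mixed second derivatives are bounded by $\Lambda$.

By (D), the shifts $x\mapsto x\pm\ell_le_i$ leave $\Phi-\Phi_k$ unchanged. Since $x$ is a minimizer, $\Phi_k(x\pm\ell_le_i)\ge\Phi_k(x)$. Taylor's formula now gives

$$|\partial_i\Phi_k|\le1000\Lambda b^{j(l)-1}\ell_l<b^{j(l)}s_l\qquad\text{on }[x-\ell_le_i,\ x+\ell_le_i].\tag{5.5}$$

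Together with (5.2), this yields

$$\Phi_k(y)\le\Phi_k(x)+O(E_k/b^2)\qquad(y\in U).\tag{5.6}$$

We construct a competitor $y\in U$. For each leading step $l$, let $y_{i(l)}$ be the sum of $t_{l'}s_{l'}$ over the steps $l'\ge k$ in that coordinate, plus a suitable integer multiple of $\ell_l$. By (D), for every $l'\ge k$ the number $y_{i(l')}/s_{l'}$ lies within $1/4$ of $t_{l'}+\mu\mathbb Z$.

Thus all $S$ digits of $y$ agree with those of $t$, so $\Xi(t,y)=0$. The $\chi$-terms of the steps from $k$ on also vanish at $y$. From (5.2) and (5.6) we get $\Phi(y)\le\Phi_k(x)+O(E_k/b^2)$. As $\Phi(x)\le\Phi(y)$, it follows that

$$E_k\,\chi(x_{i(k)}/s_k)+\Xi(t,x)=O(E_k/b^2).\tag{5.7}$$

In particular, $x_{i(k)}/s_k$ lies within $1/3$ of an integer. Suppose that this integer is not congruent to $t_k$ modulo $\mu$. Then $[\phi(x),\phi(x)+\mu^{-S}]$ and the fractional part of $t/\tau_0$ lie in different $\mu$-adic intervals of length $\mu^{-k}$. Since $t$ is good, their distance modulo $1$ is at least $\mu^{-k-1}$. Hence $\Xi(t,x)\ge E_k/(4b)$, contradicting (5.7). This proves the bound $1/3$ in (5.4).

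Now suppose that a later step uses the coordinate $i(k)$, and that the distance in (5.4) lies in $(\frac18,\frac13]$. Shift $x_{i(k)}$ by $s_k/8$ towards the nearest multiple of $s_k$. By (D), this leaves $\Phi-\Phi_{k+1}$ unchanged. The term $B_k$ decreases by at least

$$\sin^2(\pi/8)\,b^{j(k)}s_k^2>\tfrac18b^{j(k)}s_k^2.$$

By (5.5), $\Phi_k$ increases by less than $\frac18b^{j(k)}s_k^2$. This contradicts the minimality of $x$ and completes the induction.

*Step 4: The displacement.* By (5.4), and because $\mu$ is even, $(-1)^{t_S}\sigma\ge1/2$.

By (D), shifts of $x_d$ by multiples of $\lambda/4$ affect only $G-\langle c,\cdot\rangle$ and the last factor of $\Omega$. The shifts $\pm\lambda$ show that $|\partial_dG(t,x)-c_d|\le\Lambda\lambda/2$. So each of the shifts $0,\pm\lambda/4,\lambda/2$ increases $G-\langle c,\cdot\rangle$ by at most $\Lambda\lambda^2$.

After one of these four shifts, $(-1)^{t_S}\cos(2\pi x_d/\lambda)$ is at most $-1/\sqrt2$. The minimality of $x$ therefore gives

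$$(-1)^{t_S}\cos(2\pi x_d/\lambda)\le-\tfrac1{\sqrt2}+\tfrac15\le-\tfrac12.$$

Put $\delta=\tau_0\mu^{-S}=C_0^Sb^{-\gamma}$. If $t$ and $t+\delta$ are both good, their $S$-th digits have opposite parity. The corresponding minimizers then satisfy $|x_d-x_d'|\ge\lambda/(2\pi)$. This exceeds $\delta^r$ for large $b$, because $r\gamma>N$.

The remaining parameters in $[0,1]$ have measure $O(1/b)$. We take for $\mathcal A$ a sufficiently large compact subset of their complement. □

### 5.2 The Counterexample

**Theorem 5.2** *Let $0<\alpha<1$, $m\ge1$, $p\ge0$ and $d=n-p-1\ge1$. There are data satisfying GA on $T=(0,1)^m$ with the following properties.*

*(a) The functions $f$ and $h$ are linear, the feasible sets are nonempty and uniformly bounded, and EMFCQ holds at every feasible point.*

*(b) For almost every $(t,c)$ with $|c|\le1/2$, the problem $\mathrm P(t,c)$ has a unique global minimizer, and this minimizer is not stable with any rate $r>r^*$.* ◇

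**Proof.** It suffices to treat $m=1$, since the data may be taken independent of further parameters.

Start with $G_0=\frac12|x|^2$. Given $G_{\nu-1}$, apply Proposition 5.1 with $r_\nu=r^*+1/\nu$ and some $\eta_\nu\le2^{-\nu}$. This yields $\Theta_\nu$, $\delta_\nu$ and $\mathcal A_\nu$.

By compactness and coercivity there is $\varepsilon_\nu>0$ with the following property. For $t\in\mathcal A_\nu$ and $|c|\le1$, any two $\varepsilon_\nu$-minimizers of $G_{\nu-1}+\Theta_\nu-\langle c,\cdot\rangle$, taken at $t$ and at $t+\delta_\nu$, satisfy

$$|x-x'|\ge\tfrac12\delta_\nu^{r_\nu}.\tag{5.8}$$

Let $\tilde\Theta_\nu$ be a mollification of $\Theta_\nu$ within uniform distance $\varepsilon_\nu/4$. It retains property (a) of Proposition 5.1 and has bounded second derivatives. Put $G_\nu=G_{\nu-1}+\tilde\Theta_\nu$, and choose the later $\eta$'s so that their sum is at most $\varepsilon_\nu/4$.

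The uniform limit $F=\lim G_\nu$ differs from $G_{\nu-1}+\Theta_\nu$ by at most $\varepsilon_\nu/2$. So (5.8) holds for the minimizers of $F-\langle c,\cdot\rangle$. By the Borel–Cantelli lemma, almost every $t\in(0,1)$ belongs to $\mathcal A_\nu$ for all large $\nu$. Since $F-G_0$ is $1$-Lipschitz, the minimizers for $|c|\le1$ satisfy $|x|\le2$.

We now write $F$ as a maximum. Let $K_0$ be the compact set of all $y=(w,\zeta)$ such that $w\in[0,1]\times\{|x|\le3\}$, $|\zeta|\le4$, and

$$\varphi(w',y):=F(w)+\langle\zeta,w'-w\rangle-\omega(w'-w)\le F(w')\qquad(\forall w').$$

Summing the inequalities in Proposition 5.1(a) shows that every such $w$ occurs in $K_0$. Hence $F=\max_{y\in K_0}\varphi(\cdot,y)$ on $[0,1]\times\{|x|\le3\}$. The function $\varphi$ satisfies (1.3) and (1.4).

In the variables $(x,x_{d+1},\dots,x_n)\in\mathbb R^d\times\mathbb R^{p+1}$, take $f=x_{d+1}$ and the constraints

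$$x_{d+2}=\dots=x_n=0,\qquad x_{d+1}\ge\varphi(t,x,y)\quad(\forall y\in K_0),\qquad|x|^2\le9,\qquad x_{d+1}\le6.$$

The last two inequalities correspond to two isolated points added to $K_0$. Since $F<6$ for $|x|\le3$, the upper and lower bounds on $x_{d+1}$ are never active together. So EMFCQ holds with the direction $(-x,L,0)$, where $L=-1$ if $x_{d+1}=6$ and $L$ is large otherwise. This proves (a).

For $|c|\le1/2$, the problem amounts to minimizing $F(t,\cdot)$ with the tilt $(c_1,\dots,c_d)/(1-c_{d+1})$, which has norm at most $1$. By Lemma 2.2 the minimizer is unique almost everywhere. The global minimizers at $t+\delta_\nu$ then converge to it, so they eventually lie in any given neighborhood $Q$. For $r>r^*$, inequality (5.8) gives

$$\frac{|x-x'|}{\delta_\nu^r}\ge\tfrac12\delta_\nu^{r_\nu-r}\to\infty.$$

This proves (b). □

## 6 CONCLUDING REMARKS

Theorems 3.1, 4.4 and 5.2 identify $r^*$ as the supremum of the rates in $(0,1]$ that GA and EMFCQ guarantee almost everywhere. The supremum is attained when it equals $1/2$ or $1$. Whether it is attained in the intermediate cases is not decided here.

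Index sets depending on the parameter, or also on the decision variable, are covered when they have the form $\{\sigma(t,x,y)\mid y\in K\}$ and the composed constraint function satisfies (1.3) and (1.4). The general Lipschitzian index multifunctions admitted in [10] are not covered.

The example of Section 5 uses the nonlinear dependence of the constraints on $t$. Better rates may hold for affine right-hand side perturbations. We have also not determined the exact rate when the objective or the equations are only of class $C^{1,\alpha}$.
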